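# The Strategic Perceptron Beyond Halfspaces: A Sharp Curvature Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The Strategic Perceptron learns a halfspace online from agents who will move up to distance $\alpha$ to be accepted. We determine how far this extends to curved decision boundaries. Suppose each positive agent lies at depth $\gamma$ inside a ball of radius $r$ contained in the positive region, and negative agents keep some clearance from the boundary. If $\alpha^2<2\gamma r-\gamma^2$, then *any* non-strategic learner with mistake bound $M$ can be converted into a deterministic strategic learner whose mistake bound does not depend on the dimension. At any fixed relative distance from this threshold, the bound is $\widetilde O((\alpha/\gamma)^{2/3}M)$, and the exponent $2/3$ is optimal. The threshold is exact. Above it, learning a single ball can require exponentially many mistakes in the dimension, even when a perfect classifier exists. As an application we obtain a strategic kernel Perceptron. The conversion tolerates outliers and extends to unknown costs and to all strictly convex norms. We bound mistakes, not running time.

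## 1 Introduction

A lender or an admissions office that publishes its decision rule should expect applicants to adjust their records to it. *Strategic classification* [7, 15] studies learning under this response. In the online version, the learner sees only the adjusted records, and every change to the rule changes the adjustments.

Ahmadi, Beyhaghi, Blum and Naggita [1] showed that the Perceptron can be repaired for this setting. Their algorithm shifts the acceptance boundary by the manipulation radius $\alpha$. After a false positive, it moves the observed point back along the direction of manipulation, and this *surrogate point* provably has the correct label.

Both steps rely on a flat boundary. Without manipulation, flatness is a mild restriction, since the Perceptron runs unchanged on any feature map. But agents move in the original space, not in the feature space. As observed in [1], even appending a constant coordinate invalidates the analysis. This raises a basic question: which online learning guarantees survive manipulation, and at what price?

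**Our Techniques and Results.** We show that every mistake bound survives if the positive region does not curve too sharply, and we find the exact limit on the curvature.

Our classifier is a union of small balls, whose centers we call *hubs*. An agent who moves to such a ball reveals its direction of approach. Its true position therefore lies on a known segment, or *spoke*. We run a weighted pool of copies of the non-strategic learner, and open a hub only if each of its spokes is predicted entirely positive by an $\Omega(\varepsilon)$ fraction of the pool. Every false positive then refutes that fraction.

The difficulty is to show that enough hubs can be opened. We prove a centerpoint-type lemma: for every distribution over local shapes of the boundary near a positive agent, some point within the agent's reach has all of its spokes covered with probability $\Omega((\gamma/\alpha)^{2/3})$. The proof maximizes a potential jointly over a location and a scale. By the minimax theorem, every false negative then makes progress too.

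Our contributions are as follows.

- Below the threshold, any mistake bound $M$ becomes $\widetilde O((\alpha/\gamma)^{2/3}(M+k))$ under $\ell_2$ costs, where $k$ is the number of outliers. Only $\widetilde O(M+k)$ of these mistakes reject a positive agent. See Theorem 2, and Corollary 1 for the kernel Perceptron.
- Both the exponent $2/3$ and the threshold are optimal, even for a learner that is told each agent's true position after the round. See Theorems 3 and 4.
- Well above the threshold, and for $r\ge4\alpha$, the optimal dependence on the dimension $d$ is $\exp(\Theta(d\alpha^2/r^2))$. See Theorems 4 and 5.
- The reduction extends to strictly convex norms, and to unknown or slightly different costs. See Theorem 6 and Corollary 2.

Our classifiers need not belong to the target class, and our algorithm is not computationally efficient. For halfspaces under $\ell_2$ costs, the algorithm of [1] remains preferable.

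**Related Work.** Online results for norm costs have concentrated on linear rules. Dong et al. [11] and Chen et al. [8] bound Stackelberg regret. Shen et al. [19] extend [1] to other norms and add margin guarantees. Balcan and Beyhaghi [5] give an active, noise-tolerant version.

General classes have mostly been studied on manipulation graphs. Ahmadi, Blum and Yang [2] treat finite classes. The closest result to ours is that of Cohen et al. [10], who convert any online learner into a strategic one with overhead nearly linear in the maximum degree. This overhead is necessary for deterministic learners on general graphs. In $\mathbb R^d$ the degree is infinite, and it remains exponential in $d$ after discretizing at the scale of the margin. Below our threshold, we replace it by $(\alpha/\gamma)^{2/3}$. Ahmadi, Yang and Zhang [3] characterize deterministic mistake bounds on graphs combinatorially, and Hutton et al. [16] study randomized learners.

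Trachtenberg and Rosenfeld [20] show that a boundary must have inward curvature at most $1/\alpha$ to be *implemented* under manipulation. We show that the limit for *learning* it deterministically, with no dependence on dimension, is about $2\gamma/\alpha^2$, which can be far smaller. Filmus et al. [12] study PAC learnability of non-linear strategic classes, and Geary et al. [13] study training methods.

We borrow several ideas. Recovering the direction of manipulation, and searching for an unknown cost, come from [1]. Splitting weighted copies of a learner follows [4, 10]. Hanneke et al. [14] use minimax arguments to obtain online predictors of a restricted form. Our lower-bound adversaries follow the pattern of the star examples in [2, 18].

**Organization of the Paper.** Section 2 gives the model and two examples where the usual methods fail. Section 3 reduces the problem to a geometric statement, which Section 4 proves. Section 5 contains the lower bounds. Sections 6, 7 and 8 treat sharper curvature, other norms and unknown costs. Section 9 concludes.

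## 2 Model and Preliminaries

We write $|\cdot|$ for the Euclidean norm and $B(a,r)$ for the closed ball with center $a$ and radius $r$.

### 2.1 Model

We use the agents of [1]. In round $t$, a deterministic learner publishes a closed acceptance set $P_t\subseteq\mathbb R^d$. An adversary then chooses an agent with true position $z_t$ and a label $+$ or $-$. Acceptance is worth $1$ to the agent, and movement costs $1/\alpha$ per unit of distance.

Thus, if $\operatorname{dist}(z_t,P_t)\le\alpha$, the agent moves to a nearest point $x_t\in P_t$ and is accepted. Ties between nearest points are broken arbitrarily. Otherwise the agent stays at $x_t=z_t$ and is rejected. The learner observes $x_t$ and the label. A mistake is an accepted negative agent (a false positive) or a rejected positive agent (a false negative).

### 2.2 Non-Strategic Learners and Curved Margins

A *concept* is a pair $h=(h^+,h^-)$ of disjoint subsets of $\mathbb R^d$. Points in neither set are unlabeled, which allows classes defined by a margin.

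Throughout, $\mathcal A$ is a deterministic non-strategic learner for a class $\mathcal H$. It makes at most $M$ mistakes on every sequence labeled consistently with some $h\in\mathcal H$. Examples are the kernel Perceptron, Winnow, Halving and the Standard Optimal Algorithm [17]. On inconsistent histories, $\mathcal A$ may predict arbitrarily.

Fix a margin $\gamma\in(0,\alpha]$, a clearance $\sigma\in(0,\alpha]$ and a length $\lambda\in(0,\infty]$, all known to the learner. For $u\in\mathbb R^d$, let

$$D_u=\Big\{y:\ |y|\le4\alpha,\ \ 1+u\cdot y-\frac{|y|^2}{\lambda^2}\ge0\Big\}.$$

Apart from the cutoff at $4\alpha$, this is a ball whose shortest chord through the origin has length $2\lambda$. For $\lambda=\infty$ and $u\neq 0$, it is a halfspace.

**Definition 1 (separation).** A positive agent $z$ is *$(\gamma,\lambda,\sigma)$-separated* by $h$ if $z+D_u\subseteq h^+$ for some $u$ with $|u|\le1/\gamma$. A negative agent $z$ is separated if $B(z,\sigma)\subseteq h^-$. All other agents are *outliers*.

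The vector $u$ is unknown and may differ from agent to agent. The clearance $\sigma$ will enter our upper bounds only through a logarithm.

**Observation 1 (rolling balls).** If $z\in B(a,r-\gamma)$ and $B(a,r)\subseteq h^+$, then a positive agent at $z$ is separated with $\lambda^2=2\gamma r-\gamma^2$.

To see this, take $z=0$, $p=r^2-|a|^2\ge\lambda^2$ and $u=2a/p$. Then $|u|\le1/(r-|a|)\le1/\gamma$. Every $y\in D_u$ satisfies $r^2-|y-a|^2=p(1+u\cdot y-|y|^2/p)\ge0$.

If all positive agents are of this form, there are no outliers, and $r\ge\alpha$, then a perfect classifier exists. It accepts the closure of the union of the balls $B(a,r-\alpha)$.

### 2.3 Failure of Surrogate Points and Majority Votes

**Example 1.** On the line, let $h^-=(-2,2)$, let $h^+$ be its complement, and let $\alpha=6$. If $P=[3,\infty)$, a negative agent at $0$ moves to $3$. The surrogate of [1] is $3-\alpha=-3$. Both the observed point and its surrogate lie in $h^+$, so neither can be given to $\mathcal A$ as a negative example.

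**Example 2.** Consider the $d$ positive regions $B(\alpha e_i,1.1\alpha)$. All of them contain the origin. A classifier that accepts an agent at the origin contains some $c$ with $|c|\le\alpha$. It then also accepts an agent at a point $z$ with $|z|=\alpha$ on a ray from the origin through $c$. This $z$ lies in the $i$th region only if $z_i\ge0.395\alpha$, so it lies in at most six of them. For large $d$, no classifier implements anything close to a majority vote.

## 3 Reduction to Non-Strategic Learning

A *shape family* $\mathcal D$ is a family of convex subsets of $B(0,4\alpha)$ that all contain some common ball $B(0,\gamma_0)$ with $\gamma_0>0$. A *spoke of length $L$ from $c$* is a segment $[c,y]$ with $|y-c|=L$.

**Definition 2 (hubs).** The family $\mathcal D$ has *$\varepsilon$-hubs at radius $L$* if, for every finitely supported distribution $\mu$ on $\mathcal D$, there is a point $c\in B(0,L)$ such that every spoke $S$ of length $L$ from $c$ satisfies $\Pr_{D\sim\mu}[S\subseteq D]\ge\varepsilon$.

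In this section we assume that $\mathcal D$ has $\varepsilon$-hubs at some radius $L\in(\alpha,2\alpha]$. We put $\ell=(\alpha+L)/2$, and all spokes have length $\ell$ unless stated otherwise. The algorithm uses Definition 2 in the following dual form.

**Lemma 1.** Suppose a spoke $S_c$ from $c$ is given for every $c\in B(z,\ell)$. Then there is a finitely supported distribution $\pi$ on $B(z,\ell)$ such that $\Pr_{c\sim\pi}[S_c\subseteq z+D]\ge\varepsilon$ for every $D\in\mathcal D$.

*Proof.* Take $z=0$, and let $\kappa=\ell/L<1$ and $\eta=(1-\kappa)\gamma_0$. Fix a finite $\eta/2$-net of $B(0,4\alpha)$. Group the shapes according to which net points lie within distance $\eta/2$ of them, and choose one representative from each of the finitely many groups. If $D'$ represents $D$, then $D'\subseteq D+B(0,\eta/\kappa)$. By convexity,

$$\kappa D'\subseteq\kappa D+(1-\kappa)B(0,\gamma_0)\subseteq D.$$

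Consider the zero-sum game whose rows are the representatives $D'$, whose columns are the points $c\in B(0,\ell)$, and whose payoff is $\mathbf 1[S_c\subseteq\kappa D']$. It has finitely many distinct columns. By Definition 2, scaled by $\kappa$, every distribution over rows admits a column with expected payoff at least $\varepsilon$. The minimax theorem gives $\pi$. ∎

**Overview of Algorithm 1.** An *expert* is a finite labeled history $s$ together with a weight. It predicts as $\mathcal A$ would after seeing $s$. An expert *covers* a spoke if it predicts $+$ at every point of the spoke.

Let $W$ be the total weight. A point is *safe* if every spoke from it is covered by experts of total weight at least $\varepsilon W/4$. With $C$ the set of safe points, the algorithm publishes

$$P=\{x:\operatorname{dist}(x,C)\le\ell-\alpha\}.$$

This set is closed, and $\operatorname{dist}(z,P)=\max\{0,\operatorname{dist}(z,C)-(\ell-\alpha)\}$. Hence an agent is accepted exactly when $\operatorname{dist}(z,C)\le\ell$.

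Let $n=\lceil2\ell/\sigma\rceil\le5\alpha/\sigma$. The *test points* of a spoke are the midpoints of its $n$ equal pieces.

**Observation 2 (recovering the spoke).** From the observed position $x$ of an accepted agent, the learner can find a spoke from a safe point such that the true position $z$ is within $\sigma/2$ of one of its test points.

*Proof.* Let $\bar c$ be a nearest point to $x$ in the closure of $C$. Let $\bar S$ be the spoke from $\bar c$ through $x$, or any spoke from $\bar c$ if $x=\bar c$. If $z\in P$, then $z=x\in\bar S$. Otherwise,

$$\operatorname{dist}(z,C)\le|z-\bar c|\le|z-x|+|x-\bar c|\le\operatorname{dist}(z,P)+\ell-\alpha=\operatorname{dist}(z,C).$$

So equality holds throughout. Thus $x$ lies on the segment $[\bar c,z]$ and $|x-\bar c|=\ell-\alpha>0$. It follows that $z$ is on the ray from $\bar c$ through $x$, at distance $\operatorname{dist}(z,C)\le\ell$ from $\bar c$. Again $z\in\bar S$.

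Translate $\bar S$ by at most $\sigma/4$ so that it starts at a point of $C$. Every point of the translated spoke is within $\sigma/4$ of a test point. ∎

**Algorithm 1 (strategic learning with hubs).** Start with one expert, with empty history and weight $1$. In each round publish $P$. Update only after a mistake, making all choices by fixed rules.

*After a false positive:*

1. Find the spoke $S$ of Observation 2.
2. Replace each expert $(s,w)$ that covers $S$ by $(s,w/4)$ and $n$ children. Each child appends a different test point of $S$ with label $-$, and has weight $w/(4n)$.

*After a false negative, which reveals $z$:*

1. No point $c\in B(z,\ell)$ is safe. For each such $c$, choose a spoke $S_c$ from $c$ that is covered by weight less than $\varepsilon W/4$.
2. Take $\pi$ from Lemma 1. Call an expert *doubtful* if it covers $S_c$ with probability at most $\varepsilon/2$ over $c\sim\pi$.
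3. Replace each doubtful expert $(s,w)$ by $(s,w/4)$ and one child for each $c\in\operatorname{supp}\pi$ whose spoke it does not cover. That child appends, with label $+$, a point of $S_c$ at which $s$ predicts $-$. Its weight is $\pi(c)w/4$.

**Lemma 2.** A false positive multiplies $W$ by at most $1-\varepsilon/8$. A false negative multiplies $W$ by at most $3/4$.

*Proof.* The replacements of an expert have at most half of its weight in total. After a false positive, $S$ starts at a safe point, so weight at least $\varepsilon W/4$ is replaced. After a false negative, the weighted average over experts of the probability of covering $S_c$ is less than $\varepsilon/4$. By Markov's inequality, the doubtful experts have weight at least $W/2$. ∎

**Theorem 1.** Suppose that for some $h\in\mathcal H$, all but $k$ agents satisfy the following condition: a positive agent has $z+D\subseteq h^+$ for some $D\in\mathcal D$, and a negative agent has $B(z,\sigma)\subseteq h^-$. Let

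$$\Lambda=M\ln\frac{20\alpha}{\varepsilon\sigma}+k\ln4.$$

Then Algorithm 1 makes at most $8\Lambda/\varepsilon$ false positives and at most $4\Lambda$ false negatives. It does not need to know $M$ or $k$.

*Proof.* Call an expert *faithful* if its history is consistent with $h$. Every appended example is one on which $\mathcal A$ errs, so a faithful history $s$ has length $|s|\le M$. Let $\theta=\varepsilon\sigma/(20\alpha)$, which is at most both $1/(4n)$ and $\varepsilon/8$. Define

$$V=\sum_{\text{faithful }(s,w)}w\,\theta^{-|s|}.$$

Initially $V=1$, and at all times $W\ge\theta^MV$.

Consider a mistake on an agent that satisfies the condition, and a faithful expert $(s,w)$ that is replaced.

- After a false positive, some test point lies in $B(z,\sigma)\subseteq h^-$. The corresponding child is faithful and has weight $w/(4n)\ge\theta w$.
- After a false negative, $S_c\subseteq z+D\subseteq h^+$ with $\pi$-probability at least $\varepsilon$. The expert covers $S_c$ with probability at most $\varepsilon/2$. So its faithful children have total weight at least $\varepsilon w/8\ge\theta w$.

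In both cases $V$ does not decrease. In each of the $k$ exceptional rounds, every expert keeps at least a quarter of its weight. Hence $V\ge4^{-k}$.

After $m_1$ false positives and $m_2$ false negatives, Lemma 2 gives

$$(1-\varepsilon/8)^{m_1}(3/4)^{m_2}\ge W\ge\theta^M4^{-k}=e^{-\Lambda}.$$

Taking logarithms proves the theorem. ∎

## 4 Known $\ell_2$ Costs

It remains to find hubs. The next lemma is the source of both the threshold and the exponent. We state it with the radius scaled to $1$.

**Lemma 3 (hub lemma).** Let $K\ge1$, $0\le b<1$, $\delta=1-b$, and $q_u(y)=1+u\cdot y-b|y|^2$. For every finitely supported distribution of vectors $u$ with $|u|\le K$, there is a point $c\in B(0,1)$ such that every $y\in B(c,1)$ satisfies

$$\Pr_u\big[q_u(c)\ge0\text{ and }q_u(y)\ge0\big]\ \ge\ \frac{\delta^2}{6000\,K^{2/3}}.$$

*Proof.* Let $\varphi(x)=\min\{1,\max\{0,x-1\}\}$, which rises from $0$ to $1$ on $[1,2]$. Let $\varepsilon_0=K^{-2/3}/6$ and

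$$\chi(\tau)=\varepsilon_0\int_0^\tau\min\{1,Kt^{-3/2}\}\,dt .$$

Then $0\le\chi<3\varepsilon_0K^{2/3}=1/2$. For $|c|\le1$ and $\tau\ge1/2$, define

$$\Psi(c,\tau)=\mathbb E_u\,\varphi\big(q_u(c)/\tau\big)+\chi(\tau).$$

We have $\Psi(0,1/2)>1$. Since $q_u(c)\le2K$, we have $\Psi<1/2$ whenever $\tau\ge2K$. So $\Psi$ attains its maximum at some pair $(c,\tau)$ with $\tau\le2K$. We show that this $c$ works.

Fix $y\in B(c,1)$, so that $|y|\le2$. Let $E$ be the event in the statement and $p$ its probability. If $p$ were too small, moving $c$ in direction $-y$ would raise almost every relevant score, and we could profitably raise $\tau$. We make this precise using two identities. For $\theta\in[0,1]$,

$$|c-\theta y|^2=(1-\theta)|c|^2+\theta|c-y|^2-\theta(1-\theta)|y|^2\le1-\theta(1-\theta)|y|^2,\tag{1}$$

and

$$\begin{aligned}q_u(c-\theta y)&=q_u(c)-\theta q_u(y)+\theta\big(1+b|c|^2-b|y-c|^2\big)-b\theta^2|y|^2\\&\ge q_u(c)-\theta q_u(y)+\theta\delta-4\theta^2.\end{aligned}\tag{2}$$

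**Case 1: $\tau\le8K^{2/3}$.** Put $\theta=\delta/8$ and $\eta=\delta^2/32$, so that $\theta\delta-4\theta^2=2\eta$. Compare $(c,\tau)$ with $(c-\theta y,\tau+\eta)$, which is feasible by (1).

We claim that the term of each $u\notin E$ does not decrease. If $q_u(c)\le\tau$, the term was zero. Otherwise $q_u(c)>0$, so $q_u(y)<0$. By (2), the new argument of $\varphi$ is then at least

$$\frac{q_u(c)+2\eta}{\tau+\eta}\ge\min\Big\{\frac{q_u(c)}\tau,\,2\Big\},$$

which proves the claim.

The term of each $u\in E$ decreases by at most $1$. Maximality and the bound $\tau+\eta\le9K^{2/3}$ give

$$p\ge\chi(\tau+\eta)-\chi(\tau)\ge\frac{\eta\varepsilon_0}{27}=\frac{\delta^2}{5184\,K^{2/3}}.$$

**Case 2: $\tau>8K^{2/3}$.** Here we also use the slack in (1) to push the point outward. Put $\kappa=|y|^2/4$ and $X=(\kappa\tau+\delta)/2$, and consider the path

$$c_\theta=(1+\kappa\theta)(c-\theta y),\qquad\tau_\theta=\tau+\theta X.$$

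It is feasible for $0\le\theta\le1/2$, because (1) gives $|c_\theta|^2\le\exp(2\kappa\theta-4\kappa\theta(1-\theta))\le1$.

We bound the right derivative of $\Psi(c_\theta,\tau_\theta)$ at $\theta=0$. Only vectors $u$ with $\tau\le q_u(c)\le2\tau$ contribute, since $\varphi$ is locally constant outside $[1,2]$. For these vectors $q_u(c)\ge4$, and so

$$\nabla q_u(c)\cdot c=q_u(c)-1-b|c|^2\ge q_u(c)/2.$$

Differentiating (2) gives $-\nabla q_u(c)\cdot y\ge\delta-q_u(y)$. Also, $q_u(c)\le2\tau$ implies $q_u(c)X/\tau\le\kappa q_u(c)/2+\delta$. Combining these three bounds,

$$\frac{d}{d\theta}\,\frac{q_u(c_\theta)}{\tau_\theta}\bigg|_{\theta=0}=\frac1\tau\Big(\nabla q_u(c)\cdot(\kappa c-y)-\frac{q_u(c)X}{\tau}\Big)\ge-\frac{q_u(y)}\tau.$$

The function $\varphi$ is nondecreasing and $1$-Lipschitz. So the term of each $u\notin E$ has nonnegative right derivative, and the term of each $u\in E$ has right derivative at least $-(1+K|y|)/\tau$. By maximality,

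$$\chi'(\tau)X\le p\,\frac{1+K|y|}{\tau}.\tag{3}$$

Now $X\ge\delta/2$, and the AM–GM inequality gives $X\ge\sqrt{\kappa\tau\delta}\ge\delta|y|\sqrt\tau/2$. Using $\sqrt\tau\le2K$, we obtain

$$1+K|y|\le\frac{2X}\delta\Big(1+\frac K{\sqrt\tau}\Big)\le\frac{6XK}{\delta\sqrt\tau}.$$

In this case $\chi'(\tau)=\varepsilon_0K\tau^{-3/2}$. Substituting in (3) gives $p\ge\varepsilon_0\delta/6=\delta/(36K^{2/3})$. ∎

**Theorem 2 (main theorem).** Let $\alpha<\lambda$ and $\Delta=1-\alpha^2/\lambda^2$. Suppose all but $k$ agents are $(\gamma,\lambda,\sigma)$-separated by some $h\in\mathcal H$. In every dimension, Algorithm 1 makes

$$O\left(\frac1{\Delta^2}\Big(\frac\alpha\gamma\Big)^{2/3}\Big(M\log\frac{2\alpha^2}{\Delta\gamma\sigma}+k\Big)\right)$$

mistakes. Of these, $O\big(M\log\frac{2\alpha^2}{\Delta\gamma\sigma}+k\big)$ are false negatives. The implied constants are absolute.

*Proof.* The sets $D_u$ with $|u|\le1/\gamma$ are convex and contain $B(0,\min\{\gamma,\lambda\}/2)$, so they form a shape family. Let $L^2=\min\{4\alpha^2,(\alpha^2+\lambda^2)/2\}$. Then $\alpha<L\le2\alpha$ and $1-L^2/\lambda^2\ge\Delta/2$.

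Rescale by $L$ and apply Lemma 3 with $K=L/\gamma$ and $b=L^2/\lambda^2$. A spoke of length $L$ from a point of $B(0,L)$ lies in $B(0,4\alpha)$, and it lies in $D_u$ whenever its endpoints do. So the family has $\varepsilon$-hubs at radius $L$ with $\varepsilon=\Delta^2(\gamma/L)^{2/3}/24000$. Apply Theorem 1. ∎

By Observation 1, the theorem applies to rolling balls whenever $\alpha^2<2\gamma r-\gamma^2$. We next apply it to the kernel Perceptron.

**Corollary 1 (strategic kernel Perceptron).** Let $f(x)=\langle w^*,\Phi(x)\rangle$, where $\Phi$ maps into a Hilbert space. Let $U$ be a set containing every point within $4\alpha$ of an agent. Suppose that on $U$ the function $f$ is twice differentiable and, for known $R$, $G$ and $\beta\ge0$,

$$|\Phi|\le R,\qquad|\nabla f|\le G,\qquad\nabla^2f\succeq-\beta I.$$

Suppose that, with $k$ exceptions, positive agents have $f(z)\ge1$ and negative agents have $f(z)\le-1$. If $\beta\alpha^2<4$, there is a learner that makes

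$$O\Big((1+\alpha G)^{2/3}\big[(1+R^2|w^*|^2)\log(2+\alpha G)+k\big]\Big)$$

mistakes. The implied constant depends only on a lower bound for $4-\beta\alpha^2$.

*Proof.* Let $\eta=(4-\beta\alpha^2)/8\in(0,1/2]$. Within $U$, set $h^+=\{f\ge-1+2\eta\}$ and $h^-=\{f\le-1+\eta\}$. The function $f+1-3\eta/2$ separates these sets with margin $\eta/2$, and it is linear in the features $(\Phi,R)$. The classical Perceptron bound gives $M\le8(1+R^2|w^*|^2)/\eta^2$.

At a non-exceptional positive agent, $f(z+y)\ge1+\nabla f(z)\cdot y-\beta|y|^2/2$ for $|y|\le4\alpha$. Hence $z+D_u\subseteq h^+$ with

$$u=\frac{\nabla f(z)}{2-2\eta},\qquad\lambda^2=\frac{4(1-\eta)}{\beta}.$$

Here $|u|\le G$ and $\Delta=\eta/(1-\eta)$. Apply Theorem 2 with $\gamma=\min\{\alpha,1/G\}$ and $\sigma=\min\{\alpha,\eta/G\}$. ∎

For convex $f$ we may take $\beta=0$, so there is no restriction on $\alpha$.

As another example, take the Gaussian kernel $e^{-|x-x'|^2/(2s^2)}$ and $|w^*|\le N$ with $N\ge2$. Then $R=1$, $G=N/s$ and $\beta=\sqrt3N/s^2$. On separable data we obtain $O(N^{7/3}\log N)$ mistakes for every $\alpha\le s/\sqrt N$. Agents may thus move $\sqrt N$ times farther than the guaranteed margin $s/N$.

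## 5 Lower Bounds

Both bounds in this section allow arbitrary closed acceptance sets. They hold even if the learner is told $z_t$ after each round.

### 5.1 The Exponent $2/3$

**Theorem 3.** Let $\sigma\le\gamma$, and suppose $n=\lfloor(\alpha/(6\gamma))^{2/3}\rfloor\ge2$. For every $M$ there is a class on $\mathbb R^{Mn}$ with non-strategic mistake bound $M$ on which every learner can be forced to make $M(n-1)$ mistakes. All agents in the sequence are $(\gamma,\lambda,\sigma)$-separated, for every $\lambda\le\infty$.

*Proof.* Divide the coordinates into $M$ blocks of size $n$. Call a coordinate of a point *high* if it is at least $-\gamma$. A concept designates one coordinate in each block. A point is positive if a designated coordinate is high or at least two coordinates are high. Otherwise it is negative.

A non-strategic learner predicts $+$ when two coordinates are high, or when a coordinate known to be designated is high. Each of its mistakes reveals a new designated coordinate, so it makes at most $M$ mistakes.

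The adversary spends $n-1$ rounds on each block $j$. Let $z^{(j)}$ equal $0$ on block $j$ and $-(\alpha+3\gamma)$ elsewhere. A positive agent at $z^{(j)}$ is separated by every concept: take $u=e_i/\gamma$, where $i$ is the designated coordinate of block $j$. If the learner would reject this agent, the adversary presents it.

Otherwise $P$ contains a point $c$ with $|c-z^{(j)}|\le\alpha$. Let $i$ index a largest coordinate of $c$ in block $j$. Obtain $z$ from $c$ by replacing every other coordinate $c_{i'}$ of that block by $\min\{c_{i'},-3\gamma\}$.

This lowers coordinate $i'$ by at most $\max\{c_{i'},0\}+3\gamma$. Since the largest coordinate is omitted, the squares of the numbers $\max\{c_{i'},0\}$ sum to at most $(1-1/n)\alpha^2$. Therefore

$$|z-c|\le\alpha\sqrt{1-1/n}+3\gamma\sqrt n\le\alpha-\frac{\alpha}{2n}+3\gamma\sqrt n\le\alpha.\tag{4}$$

The adversary presents a negative agent at $z$, who is accepted. All coordinates of $z$ other than $i$ are at most $-3\gamma$. So this agent is separated by every concept that does not designate $i$.

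After $n-1$ rounds, some coordinate of block $j$ has never played the role of $i$. Designate that coordinate. ∎

### 5.2 The Threshold

**Theorem 4.** Let $0<\sigma\le\gamma<\alpha\le r$ and $\rho=r-\gamma$. Suppose

$$\xi:=\frac{\alpha^2+\rho^2-(r+2\sigma)^2}{2\rho\alpha}>0.$$

In every dimension $d$, there is a class whose positive regions are balls of radius $r$ and whose non-strategic mistake bound is $O(r^2/\sigma^2)$, with the following property. For every $T<e^{d\xi^2/2}$, every learner can be forced to make $T$ mistakes. The sequence has no outliers, its positive agents satisfy Observation 1, and it admits a perfect classifier.

Whenever $\alpha^2>2\gamma r-\gamma^2$, we have $\xi>0$ for all sufficiently small $\sigma$. So the threshold in Theorem 2 cannot be raised.

*Proof.* For $|a|=\rho$, let

$$h_a^+=B(a,r),\qquad h_a^-=\{x\in B(0,2r):|x-a|\ge r+\sigma\}.$$

The function $(r+\sigma/2)^2-|x-a|^2$ separates these sets with margin $r\sigma$. It is linear in the features $(1,x/r,|x|^2/r^2)$. These have norm $O(1)$ on $B(0,2r)$, and the coefficient vector has norm $O(r^2)$. So the Perceptron makes $O(r^2/\sigma^2)$ mistakes.

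If the learner would reject an agent at the origin, present a positive agent there. Otherwise, as in Example 2, some $z$ with $|z|=\alpha$ would be accepted, and we present a negative agent at $z$. Every round is a mistake, and the sequence does not depend on $a$.

The origin lies in $B(a,r-\gamma)$ for every $a$. If $a\cdot z\le\xi\rho\alpha$, then $|z-a|\ge r+2\sigma$, so a negative agent at $z$ is separated by $h_a$.

For a uniformly random unit vector $e$ and a fixed unit vector $v$, we have $\Pr[e\cdot v>\xi]\le e^{-d\xi^2/2}$ [6, Lemma 2.2]. By a union bound, some $h_a$ separates all $T$ agents. The set $B(a,r-\alpha)$ is then a perfect classifier. ∎

The same adversary shows that the constant $4$ in Corollary 1 is optimal. Take $f(x)=1+\beta a\cdot x-\beta|x|^2/2$ with $|a|=\alpha$, on $U=B(0,5\alpha)$. With the features $(1,x,|x|^2)$, the quantities $R$, $G$ and $|w^*|$ do not depend on $d$. The origin has score $1$. A point with $|z|=\alpha$ has score at most $-1$ when $a\cdot z\le\xi\alpha^2$, where now $\xi=1/2-2/(\beta\alpha^2)$. This $\xi$ is positive as soon as $\beta\alpha^2>4$.

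## 6 Curvature Beyond the Threshold

If $\alpha^2\ge18\gamma r$ in Theorem 4, then $(r+2\sigma)^2-\rho^2\le9\gamma r\le\alpha^2/2$, and so $\xi\ge\alpha/(4r)$. The lower bound becomes $\exp(d\alpha^2/(32r^2))-1$. We now show that Algorithm 1 matches this exponent up to a constant factor.

**Lemma 4.** Let $L=2\alpha$ and $r\ge2L$. Let $\omega$ be the probability that a uniformly random unit vector has first coordinate at least $L/r$. The shapes $B(a,r)\cap B(0,4\alpha)$ with $|a|\le r-\gamma$ have $\varepsilon$-hubs at radius $L$ for $\varepsilon=\omega\gamma^2/(144L^2)$.

*Proof.* Fix a finitely supported distribution of centers $a$. If $|a|\le r-L$ with probability at least $1/2$, then $c=0$ works. Otherwise, averaging over unit vectors gives a unit vector $e$ for which the event

$$|a|>r-L\quad\text{and}\quad a\cdot e\ge(L/r)|a|$$

has probability at least $\omega/2$. Let $\mu$ be the distribution conditioned on this event.

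Write $q_a(y)=r^2-|y-a|^2$. On the support of $\mu$ we have $r\gamma\le q_a(0)\le2rL$, and $q_a(y)\le6rL$ for $|y|\le2L$.

Choose $c\in B(0,L)$ to maximize $\mathbb E_\mu\max\{q_a(c),0\}$, as in the mean-shift method [9]. The maximum is at least $r\gamma$, so the event $q_a(c)\ge0$ has $\mu$-probability at least $\gamma/(6L)$. Let $\nu$ be $\mu$ conditioned on this event, and let $m=\mathbb E_\nu a$.

The point $c$ also maximizes

$$\mathbb E_\nu q_a(y)=\mathbb E_\nu q_a(0)+|m|^2-|y-m|^2$$

over $y\in B(0,L)$, because any improvement here would improve the original objective. So $c$ is the point of $B(0,L)$ nearest to $m$. Every $y\in B(c,L)$ therefore has $|y-m|\le\max\{L,|m|\}$, and

$$\mathbb E_\nu q_a(y)\ge\mathbb E_\nu q_a(0)-\max\{L^2-|m|^2,0\}.$$

Let $t=\mathbb E_\nu|a|\le r-\gamma$. Then $\mathbb E_\nu q_a(0)\ge r(r-t)$. Since $|m|\ge m\cdot e\ge Lt/r$, we also have

$$L^2-|m|^2\le(L/r)^2(r^2-t^2)\le r(r-t)/2.$$

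Thus $\mathbb E_\nu q_a(y)\ge r\gamma/2$, so $q_a(y)\ge0$ with $\nu$-probability at least $\gamma/(12L)$. Multiplying the three probabilities proves the lemma. ∎

**Theorem 5.** Let $r\ge4\alpha$. Suppose that for some $h\in\mathcal H$, with $k$ exceptions, positive agents satisfy Observation 1 and negative agents have $B(z,\sigma)\subseteq h^-$. Then Algorithm 1 makes at most

$$e^{O(1+d\alpha^2/r^2)}\Big(\frac\alpha\gamma\Big)^2\Big(M\log\frac{2\alpha^2}{\gamma\sigma}+k\Big)$$

mistakes.

*Proof.* For $d=1$ we have $\omega=1/2$. For $d\ge2$, the first coordinate of a random unit vector has density $\Theta(\sqrt d)(1-s^2)^{(d-3)/2}$. Integrating over the interval of length $1/(4\sqrt d)$ that starts at $L/r\le1/2$ gives $\omega\ge e^{-O(1+d\alpha^2/r^2)}$. Apply Lemma 4 and Theorem 1. ∎

In particular, the overhead is also polynomial in $\alpha/\gamma$ when $r\ge4\alpha\sqrt d$.

## 7 Other Norms

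Now let the cost be given by any strictly convex norm. Read all distances and balls in this norm, and measure $u$ in the dual norm. Section 3 is unchanged. Its only use of Euclidean geometry was the equality case of the triangle inequality in Observation 2, which strict convexity supplies.

**Theorem 6.** Let $\lambda\ge4\alpha$, and suppose all but $k$ agents are $(\gamma,\lambda,\sigma)$-separated by some $h\in\mathcal H$. For every strictly convex norm, Algorithm 1 makes $O\big(\frac\alpha\gamma(M\log\frac{2\alpha^2}{\gamma\sigma}+k)\big)$ mistakes.

*Proof.* Let $L=\sqrt2\alpha$. A point $y\in B(0,2L)$ lies in $D_u$ whenever $2u\cdot y\ge-1$. Given a finitely supported distribution of $u$, define

$$F(j)=\max_{c\in B(0,L)}\Pr[2u\cdot c\ge j].$$

Then $F(0)=1$, and $F(J)=0$ for $J=\lfloor2L/\gamma\rfloor+1$. Choose an integer $j\ge0$ with $F(j)-F(j+1)\ge1/J$, and a point $c$ attaining $F(j)$.

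Let $y\in B(c,L)$. If $2u\cdot c\ge j$ and $2u\cdot y<-1$, then $2u\cdot(c-y)\ge j+1$. This has probability at most $F(j+1)$, because $c-y\in B(0,L)$. So both $c$ and $y$ lie in $D_u$ with probability at least $1/J$. Apply Theorem 1 with $\varepsilon=1/J$. ∎

Over all strictly convex norms, this bound is optimal up to logarithmic factors. For the $\ell_p$ norm, the estimate in (4) becomes $\alpha-\alpha/(pn)+3\gamma n^{1/p}$. So Theorem 3 holds with $n=\lfloor(\alpha/(3p\gamma))^{p/(p+1)}\rfloor$. For large $\alpha/\gamma$, taking $p=\ln(\alpha/\gamma)$ gives an overhead of $\Omega\big((\alpha/\gamma)/\log(\alpha/\gamma)\big)$.

## 8 Unknown and Different Costs

Finally, suppose $\alpha$ is only an upper bound. Agent $t$ has its own radius $\alpha_t$, and all radii lie in an unknown subinterval of $[0,\alpha]$ of length at most $\sigma/4$. The search of [1] carries over.

**Corollary 2.** If $M$ is known and there are no outliers, the total mistake bounds of Theorems 1, 2, 5 and 6 hold in this setting with an additional factor $O(\log(2\alpha/\sigma))$.

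*Proof.* Some multiple $g^*$ of $\sigma/4$ in $[0,\alpha]$ satisfies $g^*\le\alpha_t\le g^*+\sigma/2$ for all $t$. We binary search over these multiples. For a guess $g$, restart Algorithm 1 with $P=\{x:\operatorname{dist}(x,C)\le\ell-g\}$. Stop the run if a rejected agent lies within distance $g$ of $P$. Otherwise, stop it when the bound of Theorem 1 is exceeded.

A stop of the first kind shows that $\alpha_t<g$, and hence that $g>g^*$.

Now suppose $g\ge g^*$ and no stop of the first kind occurs. Rejected agents have $\operatorname{dist}(z,C)>\ell$, as before. Accepted agents have $\operatorname{dist}(z,C)\le\ell+\sigma/2$, so the proof of Observation 2 places them within $\sigma$ of a test point. This is all that Theorem 1 needs, so its bound is not exceeded. A stop of the second kind therefore shows that $g<g^*$.

The search thus never discards $g^*$, and it uses $O(\log(2\alpha/\sigma))$ runs. ∎

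## 9 Conclusions and Open Problems

Online learning under manipulation does not require a linear target. Below an exact curvature threshold, every mistake bound transfers to the strategic setting, at a worst-case price of $(\alpha/\gamma)^{2/3}$ up to a logarithmic factor. Above the threshold, the price can be exponential in the dimension.

Three questions remain. First, can Corollary 1 be achieved in polynomial time? Our algorithm keeps a very large pool of experts and quantifies over all spokes. Second, does a general reduction exist for weighted $\ell_1$ costs? There, ties between cheapest moves prevent us from recovering the spoke. Third, what happens exactly at $\alpha=\lambda$, and what is the correct dependence on $\Delta$ as the threshold is approached?
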